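\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{pro}{Proposition}[section]
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\fin}{\hfill$\blacksquare$\medskip}

\begin{document}

\begin{center}
{\sc\Large Empirical Principal Components Can Beat the True Ones:\\[1mm]
Sharp Limits for PCA-Kernel Regression}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\noindent The PCA-kernel regression estimate smooths a sample of size $n$ after
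projecting it on its first $D$ principal axes. Biau and Mas showed that it is
equivalent to the pseudo-estimate built on the true axes when the projected
small ball probabilities have index $D>2$, and remarked that any positive index
would do. We show that the equivalence fails at index one, to the advantage of
the empirical axes, and we find how large this advantage can be. Take bounded
data with a spectral gap and nondegenerate fluctuations of the empirical axes,
and $D>2$. If the support of $\bX$ has upper box dimension less than
$2D/(D+2)$, the estimate with bandwidth $n^{-1/2-1/D}$ is consistent for the
\emph{full} regression function $\E[Y|\bX]$, even when $Y$ is independent of
the first $D$ true components. At dimension $2D/(D+2)$, no rule based on the
empirical components is always consistent. For covering numbers
$\mathcal O(\eps^{-d})$, $d<2D/(D+2)$, and H\"older smoothness $p\le1$, the
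minimax squared risk of such rules is of order $n^{-p(2-\kappa)/(2p+\kappa)}$,
where $1/\kappa=1/d-1/D$. The PCA-kernel estimate attains it.
\end{abstract}

\section{Introduction}

Local averaging is among the best understood tools of nonparametric regression
(Stone \cite{Stone}, Gy\"orfi et al.\ \cite{GKKW}). When the covariate is a
curve or a long vector, it is commonly applied to a few scores produced by
Principal Component Analysis (PCA). The principal axes have to be estimated,
and one would like to know what this does to the regression.

To be specific, let $(\bX,Y),(\bX_1,Y_1),(\bX_2,Y_2),\hdots$ be independent and
identically distributed. Here $Y\in[0,1]$, and $\bX$ is a centered, bounded
element of a separable Hilbert space $\mathcal F$ of dimension larger than $D$,
with distribution $\mu$ and support $\mathcal S$. Write $\Pi_D$ and
$\hat\Pi_D$ for the orthogonal projectors on the first $D$ eigenvectors of
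$$\Gamma=\E[\bX\otimes\bX]\quad\mbox{and}\quad
\Gamma_m=\frac1m\sum_{i=1}^m\bX_i\otimes\bX_i .$$
The PCA-kernel estimate is
$$\hat r_n^D(\bx)=\frac{\sum_{i=1}^nY_iK(\|\hat\Pi_D(\bx-\bX_i)\|/h_n)}
{\sum_{i=1}^nK(\|\hat\Pi_D(\bx-\bX_i)\|/h_n)}\qquad(0/0=0),$$
and the pseudo-estimate $r_n^D$ is obtained by writing $\Pi_D$ for
$\hat\Pi_D$. The usual case is $m=n$, but other values of $m$ will be
instructive. Two regression functions have to be kept apart:
$$r(\bx)=\E[Y|\bX=\bx]\quad\mbox{and}\quad
r^D(\bx)=\E[Y|\Pi_D\bX=\Pi_D\bx].$$
A rule that sees $\bX$ only through $\Pi_D\bX$ estimates $r$ with squared risk
at least $\E[r(\bX)-r^D(\bX)]^2$, however large the sample.

Biau and Mas \cite{BM} take $m=n$ and assume that
$F_\bx(h)=\Prob(\|\Pi_D(\bx-\bX)\|\le h)$ is regularly varying with index
$D>2$. Under mild conditions on $K$ and $r^D$, they obtain
$\hat r_n^D(\bx)\sim r_n^D(\bx)$ almost surely when $h_n\downarrow0$ and
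$nF_\bx(h_n)/\log n\to\infty$. They also remark, in their Section 3, that the
results extend to every positive index, and so to lower-dimensional data.
Related comparisons are made by Delaigle and Hall \cite{DH} for score
densities, by Mas and Ruymgaart \cite{MR} for growing $D$, and by Forzani et
al.\ \cite{FRS} for sufficient reductions. General estimated covariates are
treated by Mammen et al.\ \cite{MRS}, Bing et al.\ \cite{BHW} and Wu et al.\
\cite{Wu}. In this line of work the true reduction is the benchmark, and the
first-stage error is a cost to be bounded.

The present paper shows that, for low-dimensional data, this error can recover
everything that the true projector discards. Think of a curve which $\Pi_D$
folds onto itself. Under $\hat\Pi_D$ the two halves lie about $n^{-1/2}$ apart,
whereas consecutive observations lie about $n^{-1}$ apart. A small bandwidth
therefore tells the halves from each other. We assume a spectral gap and a
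nondegeneracy condition on the fluctuations of $\hat\Pi_D$ (Assumption Set
$\mathbf P$), and obtain three results.

\begin{itemize}
\item For $m=n$ and each $D\ge2$, there is a smooth curve on which
$\hat r_n^D$ converges to $r^D$ if $nh_n^2\to\infty$, but to $r\ne r^D$ if
$nh_n^2\to0$ (with $h_n\to0$ and $nh_n\to\infty$ in both cases). Thus the
equivalence of \cite{BM} does not extend to index one (Corollary \ref{C1}).
\item Let $D\ge2$, let $\mathcal S$ have covering numbers
$\mathcal O(\eps^{-d})$ with $d<D$, and let $r$ be H\"older of order $p\le1$.
For $m\ge n^{2/D}$, the minimax risk for estimating $r$ from the projected data
is of order
$$\min\left\{1,\big(m^{\kappa/2}/n\big)^{2p/(2p+\kappa)}\right\},
\qquad\frac1\kappa=\frac1d-\frac1D,$$
and $\hat r_n^D$ attains it (Theorem \ref{T2}). In this range, a more accurate
projector gives a slower rate.
\item For $m=n$ and $D>2$, one explicit bandwidth makes $\hat r_n^D$ consistent
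for every bounded $r$ on every support of upper box dimension below $2D/(D+2)$.
The critical dimension cannot be included, even by rules that are given the
unprojected training sample (Theorem \ref{T3}).
\end{itemize}

The closest earlier work is geometric. Typical projections of a set of small
dimension have a H\"older inverse (Hunt and Kaloshin \cite{HK}). Bara\'nski et
al.\ \cite{BGS} prove that almost every projection of rank $D$, and almost
every linear perturbation of a Lipschitz map into $\R^D$, can be inverted on a
set of full measure with any pointwise H\"older exponent below $1-d/D$, and
that this bound is sharp. That exponent, and the idea of counting the distant
points that a random map brings close, are borrowed from this literature. In
our problem the perturbation shrinks with the sample, may have a discrete
distribution, and is computed from the very points that it has to separate.
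Estimating a nuisance parameter is also known to lower some variances (Henmi
and Eguchi \cite{HE}), and empirical PCA has a regularizing effect in
high-dimensional linear regression (Hucker and Wahl \cite{HW}). We know of no
earlier result in which a fixed number of consistently estimated axes removes
the approximation error of the true ones.

Section 2 establishes the main tool, a small ball inequality for $\hat\Pi_D$.
Section 3 contains the counterexample, and Section 4 the rates and the
threshold. The auxiliary lemmas and the minimax lower bound are proved in
Section 5.

\section{Small ball probabilities for PCA projectors}

From now on $D\ge2$ is fixed, and we write $\Pi$ and $\hat\Pi$ for the two
projectors. Ties between empirical eigenvalues are broken by a fixed measurable
rule. Let $\lambda_1\ge\lambda_2\ge\hdots$ be the eigenvalues of $\Gamma$, with
eigenvectors $\be_1,\be_2,\hdots$, and let $\mathcal F_D$ be the range of
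$\Pi$. The operator and Hilbert-Schmidt norms are $\|\cdot\|_\infty$ and
$\|\cdot\|_2$, and $\mathcal B(\bx,h)$ is a closed ball of $\mathcal F$.

When $\lambda_D>\lambda_{D+1}$ and $j\le D$, let $R_j$ be the operator equal to
$0$ on $\mathcal F_D$ and to $(\lambda_jI-\Gamma)^{-1}$ on
$\mathcal F_D^\perp$. For $\bz\in\mathcal F$, set
$$\xi(\bz)=\sum_{j=1}^D\langle\bX,\be_j\rangle\langle\bX,R_j\bz\rangle\be_j,$$
and define $\xi_i(\bz)$ in the same way from $\bX_i$. These centered vectors of
$\mathcal F_D$ describe the first-order fluctuation of $\hat\Pi\bz$.

\medskip
\noindent\textbf{Assumption Set $\mathbf P$}
\begin{itemize}
\item[($\mathbf{P1}$)] $\E\bX=0$, $\|\bX\|\le1$, and
$\lambda_D-\lambda_{D+1}\ge\delta>0$.
\item[($\mathbf{P2}$)] There is $\sigma\in(0,1]$ such that, for every
$\bz\in\mathcal S-\mathcal S$ and every unit vector $\bu\in\mathcal F_D$,
$$\|\Pi\bz\|^2+\E\langle\xi(\bz),\bu\rangle^2\ge\sigma^2\|\bz\|^2.$$
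\end{itemize}

Condition $\mathbf{P2}$ asks that each chord of the support be seen either by
$\Pi$ or by the fluctuation. It is mild in finite dimension. If $\bX$ lies in
the span of $\be_1,\hdots,\be_M$, then
$$\langle\xi(\bz),\bu\rangle=\sum_{j\le D<k\le M}
\frac{\langle\bu,\be_j\rangle\langle\bz,\be_k\rangle}{\lambda_j-\lambda_k}
\langle\bX,\be_j\rangle\langle\bX,\be_k\rangle,$$
with $0<\lambda_j-\lambda_k\le1$. Hence $\mathbf{P2}$ holds as soon as the Gram
matrix in $L^2$ of the variables
\begin{equation}\label{products}
\langle\bX,\be_j\rangle\langle\bX,\be_k\rangle,\qquad j\le D<k\le M,
\end{equation}
is at least $\sigma^2I$. Their linear independence is thus enough, and it just
says that the Gaussian limit of the empirical principal subspace (Dauxois et
al.\ \cite{DPR}) is nondegenerate. Some such condition is needed: if
$\mathcal S\subset\mathcal F_D\cup\mathcal F_D^\perp$, then $\hat\Pi=\Pi$ with
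probability tending to one.

Unless otherwise stated, $C$ stands for constants that depend only on $D$,
$\delta$, $\sigma$ and the kernel. The next two lemmas are classical, the
second being a case of Esseen's concentration inequality \cite{Esseen}. Short
proofs are given in Section 5.

\begin{lem}\label{L1}
Assume $\mathbf{P1}$ and put $H=\Gamma_m-\Gamma$.
\begin{itemize}
\item[$(i)$] $\|\hat\Pi-\Pi\|_\infty\le2\|H\|_\infty/\delta$.
\item[$(ii)$] For all $\bz\in\mathcal F$,
$\big\|\Pi\hat\Pi\bz-\Pi\bz-\frac1m\sum_{i=1}^m\xi_i(\bz)\big\|
\le C\|H\|_\infty^2\|\bz\|$.
\item[$(iii)$] For $\mathcal I\subset\{1,\hdots,m\}$ and $1\le q\le2D$,
$$\E\Big\|\frac1m\sum_{i\in\mathcal I}(\bX_i\otimes\bX_i-\Gamma)\Big\|_2^q
\le Cm^{-q/2}.$$
\end{itemize}
\end{lem}

\begin{lem}\label{L2}
Let $\zeta_1,\hdots,\zeta_k$ be independent copies of a random vector of $\R^D$
with norm at most $B$ and covariance matrix at least $s^2I$, $s>0$. For all
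$y\in\R^D$ and $t\ge0$,
$$\Prob\Big(\Big\|\sum_{i=1}^k\zeta_i-y\Big\|\le t\Big)
\le C_{D,B,s}\Big(\frac{1+t}{\sqrt k}\Big)^D.$$
\end{lem}

The result of this section is that $\hat\Pi$ rarely contracts a chord by much
more than a factor $m^{-1/2}$, even if $\Pi$ annihilates it and one of its ends
belongs to the sample. No density is required.

\begin{theo}\label{T1}
Under Assumption Set $\mathbf P$, for all $m,i\ge1$, all $h>0$ and all distinct
$\bx,\bx'\in\mathcal S$,
$$\Prob\Big(\|\hat\Pi(\bx-\bX_i)\|\le h\,\Big|\,\bX_i=\bx'\Big)
\le C\left(\frac{h\sqrt m}{\|\bx-\bx'\|}+\frac1{\sqrt m}\right)^D.$$
\end{theo}

\noindent\textbf{Proof of Theorem \ref{T1}}\quad We may suppose $m\ge4$. Fix
$\bX_i=\bx'$, and put $\bz=(\bx-\bx')/\|\bx-\bx'\|$ and
$\eta=h/\|\bx-\bx'\|$. Split $\{1,\hdots,m\}\setminus\{i\}$ into two sets
$\mathcal I_1,\mathcal I_2$ with at least $m/4$ elements each, and let
$$G_l=\frac1m+\Big\|\frac1m\sum_{j\in\mathcal I_l}
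(\bX_j\otimes\bX_j-\Gamma)\Big\|_2,\qquad l=1,2.$$
Then $\|H\|_\infty\le G_1+G_2$ and, by Lemma \ref{L1} $(iii)$,
$\E G_l^{2D}\le Cm^{-D}$.

Suppose first that $\|\Pi\bz\|\ge\sigma/2$. If $\eta\ge\sigma/4$, the claim is
trivial. Otherwise $\|\hat\Pi\bz\|\le\eta$ forces
$\|\hat\Pi-\Pi\|_\infty\ge\sigma/4$. By Lemma \ref{L1} $(i)$ and Markov's
inequality, this has probability at most $Cm^{-D}$.

Suppose now that $\|\Pi\bz\|<\sigma/2$. By $\mathbf{P2}$, the covariance of
$\xi(\bz)$ is at least $(3\sigma^2/4)I$ on $\mathcal F_D$. Also
$\|\xi(\bz)\|\le1/\delta$. By Lemma \ref{L1} $(ii)$, the event
$\|\hat\Pi\bz\|\le\eta$ implies that
\begin{equation}\label{half}
\Big\|m\Pi\bz+\sum_{j=1}^m\xi_j(\bz)\Big\|\le m\eta+CmG_l^2
\end{equation}
for $l=1$ or $l=2$, whichever gives the larger $G_l$. For each fixed $l$,
condition on $(\bX_j)_{j\in\mathcal I_l}$. This fixes the right-hand side of
(\ref{half}), and Lemma \ref{L2} applies to the sum over the other half of the
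sample. The probability of (\ref{half}) is therefore at most
$$C\,\E\Big(\frac{1+m\eta+mG_l^2}{\sqrt m}\Big)^D
\le C\Big(\eta\sqrt m+\frac1{\sqrt m}\Big)^D.$$
Summing over $l$ gives the result.\fin

\section{Some asymptotic non-equivalencies}

In the rest of the paper we write
$$V_i=\|\Pi(\bx-\bX_i)\|,\quad K_i=K(V_i/h_n),\quad
S_n(\bx)=\sum_{i=1}^nK_i,$$
and $\hat V_i$, $\hat K_i$, $\hat S_n(\bx)$ for the same quantities computed
with $\hat\Pi$. The following conditions cover the naive and Epanechnikov
kernels.

\medskip
\noindent\textbf{Assumption Set $\mathbf K$}
\begin{itemize}
\item[($\mathbf{K1}$)] $b\ind_{[0,1/2]}\le K\le\ind_{[0,1]}$ for some
$b\in(0,1]$.
\item[($\mathbf{K2}$)] $K$ is Lipschitz on $[0,1]$.
\end{itemize}

Since a projector is a contraction, $\mathbf{K1}$ yields
\begin{equation}\label{denom}
\min\big(S_n(\bx),\hat S_n(\bx)\big)\ge
b\,\#\{i\le n:\|\bx-\bX_i\|\le h_n/2\}.
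\end{equation}

The next proposition shows that the limit of $\hat r_n^D$ depends on the
position of $h_n$ relative to $n^{-1/2}$. Part $(i)$ is the argument of
\cite{BM}, carried out in probability. The regime of part $(ii)$ exists exactly
when the index $\alpha$ is below two.

\begin{pro}\label{P1}
Let $m=n$ and let Assumption Sets $\mathbf P$ and $\mathbf K$ hold. Take
$\bx\in\mathcal S$ such that $F_\bx(h)\sim ch^\alpha$ as $h\downarrow0$, with
$c,\alpha>0$. Let $h_n\to0$ and $nh_n^\alpha\to\infty$.
\begin{itemize}
\item[$(i)$] If $nh_n^2\to\infty$, then $\hat r_n^D(\bx)-r_n^D(\bx)\to0$ in
probability.
\item[$(ii)$] If $nh_n^2\to0$, $r$ is continuous at $\bx$ and
$\liminf_{h\downarrow0}h^{-\alpha}\mu(\mathcal B(\bx,h))>0$, then
$\hat r_n^D(\bx)\to r(\bx)$ in probability.
\end{itemize}
\end{pro}

\noindent\textbf{Proof of Proposition \ref{P1}}\quad Write $h=h_n$. Constants
may depend on $\bx$ and $\mu$ in this proof.

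$(i)$ Fix $\eps\in(0,1/2)$. By Lemma \ref{L1}, with probability tending to one
we have $|\hat V_i-V_i|\le2\|\hat\Pi-\Pi\|_\infty\le\eps h$ for all $i$, and
then
$$|\hat K_i-K_i|\le C\eps\ind_{\{V_i\le h\}}+\ind_{\{|V_i-h|\le\eps h\}}.$$
The right-hand side has mean at most $(C\eps+o(1))h^\alpha$. As $\eps$ is
arbitrary, $\sum_i|\hat K_i-K_i|=o_\Prob(nh^\alpha)$. Moreover $S_n(\bx)/b$
dominates a binomial variable of mean $nF_\bx(h/2)\asymp nh^\alpha\to\infty$.
The claim now follows from the identity
$$S_n(\bx)\big(\hat r_n^D(\bx)-r_n^D(\bx)\big)
=\sum_{i=1}^n(\hat K_i-K_i)\big(Y_i-\hat r_n^D(\bx)\big).$$

$(ii)$ The assumptions force $\alpha<2\le D$. By (\ref{denom}),
$\hat S_n(\bx)\ge nh^\alpha/C$ with probability tending to one. Given the
$\bX_i$, the estimate has variance at most $1/\hat S_n(\bx)$ and mean
$\sum_i\hat K_ir(\bX_i)/\hat S_n(\bx)$. By continuity of $r$, it suffices to
show that, for each $\eps>0$,
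$$W_n=\#\{i\le n:\|\bx-\bX_i\|>\eps,\ \hat V_i\le h\}=o_\Prob(nh^\alpha).$$
For $M\ge1$, the event $\mathcal A=\{\|\hat\Pi-\Pi\|_\infty\le M/\sqrt n\}$ has
probability at least $1-C/M$. On $\mathcal A$ and for large $n$, every index
counted in $W_n$ satisfies $V_i\le3M/\sqrt n$. Conditioning on $\bX_i$ and
using Theorem \ref{T1}, we get
\begin{align*}
\E[W_n\ind_{\mathcal A}]&\le CnF_\bx\Big(\frac{3M}{\sqrt n}\Big)
\Big(\frac{h\sqrt n}{\eps}+\frac1{\sqrt n}\Big)^D\\
&=\mathcal O\Big(nh^\alpha(h\sqrt n)^{D-\alpha}+n^{1-(\alpha+D)/2}\Big)
=o(nh^\alpha).
\end{align*}
It remains to let $M$ grow.\fin

We now give a distribution for which the two limits differ as much as possible.
Fix $a_1>\hdots>a_{D+1}>0$ with $\sum_ja_j^2\le1$. Let $\tau$ be uniform on
$[0,\pi]$, and set
\begin{equation}\label{curve}
\bX=(a_1\cos2\tau,\ a_2\cos4\tau,\hdots,a_D\cos2D\tau,\ a_{D+1}\cos\tau),
\qquad Y=\ind_{\{\tau<\pi/2\}}.
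\end{equation}

\begin{cor}\label{C1}
In model (\ref{curve}), $Y$ is independent of $\Pi\bX$. Let $m=n$, $h_n\to0$
and $nh_n\to\infty$, and let Assumption Set $\mathbf K$ hold. Then, for
$\mu$-almost all $\bx$ and in probability, $r_n^D(\bx)\to1/2$, whereas
$$\hat r_n^D(\bx)\to\begin{cases}1/2&\mbox{if }nh_n^2\to\infty,\\
r(\bx)\in\{0,1\}&\mbox{if }nh_n^2\to0.\end{cases}$$
\end{cor}

\noindent\textbf{Proof of Corollary \ref{C1}}\quad The coordinates are centered
and uncorrelated, with variances $a_j^2/2$, so $\Pi$ keeps the first $D$ of
them. The products (\ref{products}) are nonzero multiples of
$\cos\tau\cos2j\tau$ and are linearly independent. Thus Assumption Set
$\mathbf P$ holds. The map $\tau\mapsto\pi-\tau$ preserves $\Pi\bX$ and
exchanges $Y$ and $1-Y$, which gives the independence.

Let $\bx$ correspond to a value of $\tau$ other than $0$, $\pi/2$, $\pi$. On
each half of $[0,\pi]$ the first coordinate is injective, with nonzero
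derivative in the interior. Hence $F_\bx(h)\sim c(\bx)h$ with $c(\bx)>0$. The
curve is Lipschitz, so $\liminf\mu(\mathcal B(\bx,h))/h>0$, and $r$ is constant
near $\bx$. Given the $\Pi\bX_i$, and when $S_n(\bx)>0$, the pseudo-estimate
has mean $1/2$ and variance at most $1/S_n(\bx)$, which tends to zero in
probability. Proposition \ref{P1} with $\alpha=1$ completes the proof.\fin

Take $D>2$, the naive kernel and $h_n=n^{-\gamma}$ with $1/2<\gamma<1$. Model
(\ref{curve}) then meets every hypothesis of Corollary 4.1 in \cite{BM}, except
that the index is $1$ instead of $D$. Yet $\hat r_n^D(\bx)/r_n^D(\bx)$ tends to
$0$ or $2$. The extension to an arbitrary positive index is therefore false.
The proofs in \cite{BM} use $nh_n^2/\log n\to\infty$, which is automatic when
the index exceeds two. Our example does not bear on that case.

\section{Regression analysis}

We turn to the general question of how well $r$ itself can be estimated after
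projection by $\hat\Pi$. Denote by $\mathcal N(\eps)$ the smallest number of
balls of radius $\eps$ that cover $\mathcal S$. Nothing is assumed on $F_\bx$
in this section, and $\Pi$ may collapse the support in any manner compatible
with Assumption Set $\mathbf P$.

\begin{pro}\label{P2}
Let Assumption Set $\mathbf P$ and $\mathbf{K1}$ hold, and suppose that
$|r(\bx)-r(\bx')|\le L\|\bx-\bx'\|^p$ on $\mathcal S$, with $0<p\le1$. If
$\mathcal N=\mathcal N(h_n/4)$ is finite, then
$$\E\big[\hat r_n^D(\bX)-r(\bX)\big]^2\le
C\left[L^2\big(mh_n^2\mathcal N^{2/D}\big)^p+\frac{\mathcal N}{n}
+\frac{L^2\mathcal N}{m^{D/2}}\right].$$
\end{pro}

\noindent\textbf{Proof of Proposition \ref{P2}}\quad Write $h=h_n$, fix
$\bx\in\mathcal S$, and let $\mu_h(\bx)=\mu(\mathcal B(\bx,h/2))>0$. A ball of
radius $h/4$ containing $\bx$ is included in $\mathcal B(\bx,h/2)$. This gives
the standard bound (see \cite{GKKW}, Chapter 5)
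\begin{equation}\label{cover}
\int\frac{\mu(\mathrm d\bx)}{\mu_h(\bx)}\le\mathcal N.
\end{equation}
By (\ref{denom}) and Chebyshev's inequality, the event
$\mathcal E=\{\hat S_n(\bx)\ge bn\mu_h(\bx)/2\}$ satisfies
\begin{equation}\label{empty}
\Prob(\mathcal E^c)\le\frac4{n\mu_h(\bx)}.
\end{equation}
On $\mathcal E^c$ the loss is at most one. On $\mathcal E$ the weights
$w_i=\hat K_i/\hat S_n(\bx)$ sum to one, and
$w_i\le C\ind_{\{\hat V_i\le h\}}/(n\mu_h(\bx))$. Given all the $\bX_i$, the
variance of the estimate is then at most $\sum_iw_i^2\le C/(n\mu_h(\bx))$. By
Jensen's inequality, for any $t>0$, the squared bias is at most
$$L^2t^{2p}+\frac{CL^2}{n\mu_h(\bx)}\sum_{i=1}^n\|\bx-\bX_i\|^{2p}
\ind_{\{\|\bx-\bX_i\|>t,\ \hat V_i\le h\}}.$$
Since $2p\le D$ and $\|\bx-\bX_i\|\le2$, Theorem \ref{T1} bounds the
expectation of each summand by $C[t^{2p-D}(h\sqrt m)^D+m^{-D/2}]$. With
$t=h\sqrt m\,\mathcal N^{1/D}$, we arrive at
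$$\E\big[\hat r_n^D(\bx)-r(\bx)\big]^2\le L^2t^{2p}+\frac C{\mu_h(\bx)}
\Big(\frac1n+\frac{L^2t^{2p}}{\mathcal N}+\frac{L^2}{m^{D/2}}\Big).$$
Integrate in $\bx$ and use (\ref{cover}).\fin

For $0<d<D$ and $0<p\le1$, let $\mathcal P=\mathcal P(d,p,A,\delta,\sigma)$ be
the class of distributions of $(\bX,Y)$ for which Assumption Set $\mathbf P$
holds, $Y\in[0,1]$,
$$\mathcal N(\eps)\le A\eps^{-d}\ \mbox{ for }0<\eps\le1,\quad\mbox{and}\quad
|r(\bx)-r(\bx')|\le\|\bx-\bx'\|^p\ \mbox{ on }\mathcal S.$$
A \emph{score-based rule} is any measurable function $T$ of
$$\hat\Pi\bX,\quad\hat\Pi,\quad(\hat\Pi\bX_i)_{i\le\max(m,n)}\quad\mbox{and}
\quad(Y_i)_{i\le n}.$$
This covers every regression method applied to the empirical scores, and
$\hat r_n^D(\bX)$ in particular. Put
$$\kappa=\frac{dD}{D-d}\quad\mbox{and}\quad
\rho_{m,n}=\min\left\{1,\big(m^{\kappa/2}/n\big)^{2p/(2p+\kappa)}\right\}.$$

\begin{theo}\label{T2}
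Let $D\ge2$, $0<d<D$ and $0<p\le1$.
\begin{itemize}
\item[$(i)$] Assume $\mathbf{K1}$ and $m\ge n^{2/D}$, and define $h_n$ by
$h_n^{-d}=(nm^p)^{\kappa/(2p+\kappa)}$. Then, with $C$ depending also on $A$,
$$\sup_{\mathcal P}\E\big[\hat r_n^D(\bX)-r(\bX)\big]^2\le C\rho_{m,n}.$$
\item[$(ii)$] There are positive constants $A_0,\delta_0,\sigma_0,m_0,c$,
depending only on $D$, with the following property. If $A\ge A_0$,
$\delta\le\delta_0$, $\sigma\le\sigma_0$, $m\ge m_0$ and $n\ge1$, every
score-based rule satisfies
$$\sup_{\mathcal P}\E\big[T-r(\bX)\big]^2\ge c\rho_{m,n}.$$
This remains true if the supremum is restricted to nonatomic $\bX$.
\end{itemize}
\end{theo}

\noindent\textbf{Proof of Theorem \ref{T2}}\quad For $(i)$, we have $h_n\le1$,
$\mathcal N\le4^DAh_n^{-d}$, $m^{-D/2}\le1/n$ and $1-d/D=d/\kappa$. Proposition
\ref{P2} bounds the risk by $C(m^ph_n^{2pd/\kappa}+h_n^{-d}/n)$. Both terms
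equal $(m^{\kappa/2}/n)^{2p/(2p+\kappa)}$, and the risk never exceeds one. Part
$(ii)$ is proved in Section \ref{lower}.\fin

For $m=n$ and $\kappa<2$, the rate is $n^{-p(2-\kappa)/(2p+\kappa)}$. For
instance, with $d=p=1$ and $D>2$ it is $n^{-(D-2)/(3D-2)}$. This is slower than
the rate $n^{-2p/(2p+d)}$ available without any projection. But the true
projector may give no convergence at all: on the curve (\ref{curve}), a
response with $r(\bx)=(1+x_{D+1})/2$ has $r^D=1/2$. Note also that
$\rho_{m,n}\to0$ if and only if $m=o(n^{2/\kappa})$. Additional unlabeled data
in the PCA step can thus destroy uniform consistency, while the choice
$m=\lceil n^{2/D}\rceil$ provides it for every $d<D/2$.

When $m=n$, the condition $\kappa<2$ reads
$$d<d^\star=\frac{2D}{D+2}.$$
Our last result shows that $d^\star$ is also the threshold for a fixed
distribution, with no smoothness on $r$. Observe that $d^\star>1$ exactly when
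$D>2$, so that part $(i)$ applies to supports lying on any curve of finite
length. We write $\mathcal D_n=((\bX_i,Y_i))_{i\le n}$ for the unprojected
sample.

\begin{theo}\label{T3}
Let $m=n$ and $D>2$.
\begin{itemize}
\item[$(i)$] Let Assumption Set $\mathbf P$ and $\mathbf{K1}$ hold, suppose
that $\mathcal N(\eps)=o(\eps^{-d^\star})$, and take $h_n=n^{-1/2-1/D}$. Then,
for every response $Y\in[0,1]$,
$$\E\big[\hat r_n^D(\bX)-r(\bX)\big]^2\to0.$$
\item[$(ii)$] Let $\ell(\eps)\to\infty$ as $\eps\downarrow0$, and let
$T_n(\hat\Pi\bX,\mathcal D_n)$ be any sequence of measurable rules. There exist
a nonatomic $\bX$ in $\R^{D+1}$ satisfying Assumption Set $\mathbf P$, with
$\mathcal N(\eps)=\mathcal O(\ell(\eps)\eps^{-d^\star})$, and a response
$Y=r(\bX)\in\{0,1\}$ with $r$ affine, such that
$$\limsup_{n\to\infty}\E\big[T_n(\hat\Pi\bX,\mathcal D_n)-r(\bX)\big]^2
\ge\frac14.$$
\end{itemize}
\end{theo}

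The value $1/4$ is the risk of the constant rule $1/2$. With
$\ell(\eps)=\log(1/\eps)$, the support in $(ii)$ has upper box dimension at
most $d^\star$.

\medskip
\noindent\textbf{Proof of Theorem \ref{T3}}\quad $(i)$ Since
$h_n^{-d^\star}=n$, we have $\mathcal N=\mathcal N(h_n/4)=o(n)$ and
$nh_n^2\mathcal N^{2/D}=(\mathcal N/n)^{2/D}\to0$. Proposition \ref{P2}
therefore settles the case of a Lipschitz regression function. By
(\ref{cover}) and (\ref{empty}), we also have $\Prob(\hat S_n(\bX)=0)\to0$.

In general, fix $\eta>0$ and a Lipschitz function $g:\mathcal F\to[0,1]$ with
$\E|r-g|(\bX)\le\eta$. The response $Y'=(Y-r(\bX)+g(\bX)+1)/3$ lies in $[0,1]$
and has the Lipschitz regression function $r'=(g+1)/3$. Let $\hat r'$ be its
PCA-kernel estimate, and let $w_i$ be the weights at $\bX$. On the event
$\hat S_n(\bX)>0$,
$$\hat r_n^D(\bX)-r(\bX)=3(\hat r'-r')(\bX)+\sum_{i=1}^nw_i(r-g)(\bX_i)
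+(g-r)(\bX).$$
The first term tends to zero in $L^2$. By technical Lemma \ref{L3}, the second
has $L^1$ norm at most $C\eta+o(1)$. As $\eta$ is arbitrary, the error tends to
zero in $L^1$, and also in $L^2$ since it is bounded.

$(ii)$ We choose the distribution at random, as in Devroye \cite{Devroye}. Fix
$c_1>\hdots>c_D>\beta>0$ and $a_1>0$ such that the intervals $[c_j,c_j+a_1]$
are disjoint and $\sum_j(c_j+a_1)^2+\beta^2\le1$. Their product is the only
cube of generation $1$. Given the $N_k$ cubes of generation $k$, of side $a_k$,
put
$$n_k=\lceil k^2/a_k^2\rceil,\qquad l_k=\lceil(kn_k)^{1/D}\rceil,\qquad
N_{k+1}=N_kl_k^D.$$
Cut each cube into $l_k^D$ congruent cubes, called $k$-cells. Cut each $k$-cell
into a grid of cubes of side $a_{k+1}$, with $a_{k+1}$ so small that
$\ell(\eps)\ge(k+1)^3N_{k+1}$ for all $\eps\le a_{k+1}$. In each $k$-cell
retain one of these cubes, uniformly and independently. The retained cubes form
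generation $k+1$. Let $\omega$ stand for all the random choices.

Given $\omega$, draw a point $W$ by picking a uniform $1$-cell, then a uniform
$2$-cell in the cube retained there, and so on. With independent symmetric
signs $s_0,\hdots,s_D$, set
$$U=(s_1W_1,\hdots,s_DW_D),\qquad\bX=(U,\beta s_0),\qquad Y=(1+s_0)/2.$$
For every $\omega$, $\bX$ is centered and nonatomic, and $\Gamma$ is diagonal
with decreasing entries and last gap at least $c_D^2-\beta^2$. The Gram matrix
of (\ref{products}) is at least $\beta^4I$. So Assumption Set $\mathbf P$ holds
uniformly in $\omega$. Next, $l_k^D\le Ck^3a_k^{-2}$ and
$2(1-d^\star/D)=d^\star$. For $k\ge2$ and $a_{k+1}\le\eps\le a_k$, this gives
\begin{align*}
\mathcal N(\eps)&\le CN_k\min\big\{l_k^D,(a_k/\eps)^D\big\}\\
&\le CN_k(k^3a_k^{-2})^{1-d^\star/D}(a_k/\eps)^{d^\star}
\le C\ell(\eps)\eps^{-d^\star}.
\end{align*}

We may suppose $T_n\in[0,1]$. Let $\mathcal R_n(\omega)$ be its risk, and take
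$n=n_k$. Condition on the cubes of generation $k$, on the cells and retained
cubes visited by the training points, and on their signs. This fixes
$\mathcal D_n$ and $\hat\Pi$. The $k$-cell of the new point is uniform among
$N_{k+1}\ge kn_k$ cells. If no training point has visited it, all the choices
inside it are still independent and uniform, so $W$ is uniformly distributed on
that cell. Hence, up to an error of at most $1/k$ in total variation, $U$ is
uniform on a union of cubes of side $a_k$. It is also independent of $s_0$.

Work under this uniform law. If $\|\hat\Pi-\Pi\|_\infty\le1/2$, the kernel of
$\hat\Pi$ is spanned by a vector $(\vartheta,1)$ with
$\|\vartheta\|\le2\|\hat\Pi-\Pi\|_\infty$, and $\hat\Pi\bX$ is a function of
$U-\beta s_0\vartheta$. Translating a uniform law on a cube of side $a_k$ by a
vector $v$ moves it by at most $\sqrt D\|v\|/a_k$ in total variation. So the
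laws $Q_0,Q_1$ of $\hat\Pi\bX$ given $Y=0$ and $Y=1$ are at distance at most
$C\|\hat\Pi-\Pi\|_\infty/a_k$. This bound is trivially true if
$\|\hat\Pi-\Pi\|_\infty>1/2$. Finally,
$$\frac12\int T_n^2\,\mathrm dQ_0+\frac12\int(1-T_n)^2\,\mathrm dQ_1
\ge\frac14\int\min(\mathrm dQ_0,\mathrm dQ_1).$$
By Lemma \ref{L1}, $\E\|\hat\Pi-\Pi\|_\infty\le Cn_k^{-1/2}\le Ca_k/k$. We
conclude that $\E_\omega\mathcal R_{n_k}(\omega)\ge1/4-C/k$. Since
$\mathcal R_n\le1$, Fatou's lemma gives
$\E_\omega\limsup_k\mathcal R_{n_k}(\omega)\ge1/4$, and some $\omega$ has the
required property.\fin

The proof of $(ii)$ uses only that $\E\|\hat\Pi-\Pi\|_\infty\le Cn^{-1/2}$
uniformly over the family. No other estimate of the projector with this
accuracy can therefore improve on the threshold reached by PCA. Theorem
\ref{T2} leaves open the exact rates for $p>1$, for $m<n^{2/D}$, and for $D=1$.

\section{Proofs}

\subsection{Proof of Lemma \ref{L1}}

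Put $\Delta=\hat\Pi-\Pi$. Assertion $(i)$ is trivial if
$\|H\|_\infty>\delta/2$. Otherwise, by Weyl's inequality, the spectrum of
$\Gamma_m$ on the kernel of $\hat\Pi$ lies in $(-\infty,\lambda_D-\delta/2]$.
The $\sin\theta$ theorem of Davis and Kahan \cite{DK} then gives
$\|(I-\hat\Pi)\Pi\|_\infty\le2\|H\|_\infty/\delta$. The left-hand side equals
$\|\Delta\|_\infty$, because the two projectors have the same finite rank.

For $(ii)$, note that $\hat\Pi$ commutes with $\Gamma_m$, so that
$\Gamma\hat\Pi-\hat\Pi\Gamma=\hat\Pi H-H\hat\Pi$. Apply this to $R_j\bz$ and
take the inner product with $\be_j$. Since $\Pi R_j=0$, we obtain
$$\langle\be_j,\hat\Pi(I-\Pi)\bz\rangle=\langle\be_j,HR_j\bz\rangle
+\langle\be_j,(\Delta H-H\Delta)R_j\bz\rangle.$$
The first term on the right is the $j$th coordinate of
$\frac1m\sum_i\xi_i(\bz)$. By $(i)$, the second is at most
$4\|H\|_\infty^2\|\bz\|/\delta^2$ in absolute value. It remains to add
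$\Pi\hat\Pi\Pi\bz=\Pi\bz-\Pi\Delta^2\Pi\bz$.

For $(iii)$, we use Hoeffding's inequality in Hilbert space (Pinelis
\cite{Pinelis}, Theorem 3.5): a sum of at most $m$ independent centered vectors
of norm at most $2$ has norm larger than $s$ with probability at most
$2\exp(-s^2/(8m))$. Integrating this tail gives the moments.\fin

\subsection{Proof of Lemma \ref{L2}}

Let $\varphi$ be the characteristic function of $\zeta_1$. As
$\cos v\le1-v^2/4$ for $|v|\le1$, we have, for $\|u\|\le1/(2B)$,
$$|\varphi(u)|^2=\E\cos\langle u,\zeta_1-\zeta_2\rangle\le1-s^2\|u\|^2/2.$$
Let $g$ be the density of the sum of two independent vectors, uniform on the
centered ball of radius $1/(4B)$. Its characteristic function $\hat g$ is
nonnegative, and at least $\cos1>1/2$ on the ball of radius $2B$. With
$Z=\sum_i\zeta_i$, we get
$$\Prob(\|Z-y\|\le2B)\le2\,\E\hat g(Z-y)\le2\int g|\varphi|^k
\le2\sup g\int e^{-ks^2\|u\|^2/4}\,\mathrm du,$$
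which is a constant times $k^{-D/2}$. A ball of radius $t$ is covered by
$C_{D,B}(1+t)^D$ balls of radius $2B$.\fin

\subsection{Proof of Theorem \ref{T2} $(ii)$}\label{lower}

We place many points at height $0$ or $t$ above a cube slightly wider than
$t/\sqrt m$, so that a score does not reveal a height. The difficulty is that
the rule observes $\hat\Pi$ exactly, and $\hat\Pi$ depends on the heights. We
therefore compensate a change of height by moving $D$ auxiliary points, so that
the projector and all the scores stay \emph{exactly} the same. In this
subsection all constants, including those in $\mathcal O(\cdot)$, depend only
on $D$.

\paragraph{Step 1: the prior.} Work in a subspace $\R^D\times\R$ of
$\mathcal F$, and let $\bu_1,\hdots,\bu_D$ be the canonical basis of $\R^D$.
Set $\beta=(8D)^{-1/2}$ and
$$t=t_0\,\rho_{m,n}^{1/(2p)},\qquad a=\frac{2C_1t}{\sqrt m},\qquad
N=\lceil nt^{2p}\rceil.$$
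The constant $C_1\ge1$ is given in Step 2. Then $t_0\le1/(2C_1)$ is taken
small enough and $m_0$ large enough. In particular $a\le m^{-1/2}$. Moreover
$nt^{2p}a^\kappa=(2C_1)^\kappa nt^{2p+\kappa}m^{-\kappa/2}\le1$, whence
\begin{equation}\label{Na}
N\le2a^{-\kappa}.
\end{equation}
Draw independent points $\bz_1,\hdots,\bz_{2D+N}$ as follows.
\begin{itemize}
\item For $j\le D$, $\bz_j$ is uniform on $(\bu_j/2,\beta)+[-a,a]^{D+1}$, and
$\bz_{D+j}=(\bu_j/2,-\beta)$. We call these $2D$ points the anchors.
\item For $j>2D$, $\bz_j=(U_j,tB_j)$, with $(U_j,B_j)$ uniform on
$[-a,a]^D\times\{0,1\}$.
\end{itemize}
Given these points, let $\bX=s\bz_J$, with $s$ and $J$ independent. The label
$J$ equals each $j\le2D$ with probability $1/(4D)$, and each $j>2D$ with
probability $1/(2N)$. The scalar $s$ is symmetric and nonatomic. Its absolute
value lies in a compact set $\mathcal C\subset[1-a,1]$ which, for every
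$\eps>0$, is covered by at most $\max(1,\eps^{-d}/N)$ intervals of length
$\eps$. A small enough copy of a self-similar Cantor set of dimension below $d$
will do. (Its only role is to remove atoms, and one may think of $s=\pm1$.)

Given $\bX$, the response is Bernoulli with mean $r(\bX)$, where
$$r(u,v)=\frac12+\frac14\min(2|v|,t)^p.$$
This function is H\"older of order $p$ with constant at most one. At $s\bz_j$
it equals $1/2+t^p/4$ if $j\le2D$, and $1/2+B_jt^p/4$ if $j>2D$.

\paragraph{Step 2: the covariance matrices.} Let
$G_0=\mathrm{diag}(\frac1{8D},\hdots,\frac1{8D},\frac1{16D})$. There is a
closed ball $\mathcal U$ of positive definite matrices around $G_0$ on which
the smallest eigenvalue is simple and at distance at least $1/(32D)$ from the
others. We take it so small that the corresponding eigenvector can be written
$(\vartheta(G),1)$, where $\vartheta$ is smooth, $\|\vartheta\|\le1/2$, and
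$\vartheta(G)=0$ for diagonal $G$.

Call nonnegative weights $(\pi_j)$ \emph{admissible} if $\sum_j\pi_j\le1$ and
$|\pi_j-1/(4D)|\le4m^{-1/2}$ for all $j\le2D$. Take admissible weights and any
points in the support of the prior. Using only $a\le m^{-1/2}$ and $t\le1$, we
see that
$$G=\sum_j\pi_j\bz_j\otimes\bz_j
=G_0+\mathrm{diag}(0,\hdots,0,v)+\mathcal O(m^{-1/2}),\qquad0\le v\le t^2.$$
Hence, for $t_0$ small and $m_0$ large,
\begin{equation}\label{tilt}
G\in\mathcal U\quad\mbox{and}\quad\|\vartheta(G)\|\le C_1m^{-1/2}.
\end{equation}
This defines $C_1$, which depends neither on $t_0$ nor on $m_0$.

\paragraph{Step 3: the distributions belong to $\mathcal P$.} Clearly $\bX$ is
centered, of norm at most one, and almost surely nonatomic under the prior. The
operator $\Gamma$ corresponds to the admissible weights $\E s^2\,\Prob(J=j)$,
so $\mathbf{P1}$ holds with $\delta_0=1/(32D)$. By (\ref{tilt}), for a unit
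vector $\bu\in\mathcal F_D$, the anchors alone give
$$\E\langle\bX,\bu\rangle^2\langle\bX,\be_{D+1}\rangle^2
\ge\frac{\beta^2}{8D}-\mathcal O(m^{-1/2})\ge\frac1{(16D)^2}.$$
This is the Gram matrix condition for (\ref{products}), so $\mathbf{P2}$ holds
with $\sigma_0=1/(16D)$.

Apart from $4D$ points, the set $\mathcal Z=\{\pm\bz_j\}$ consists of at most
$2N$ points in the three cubes $[-a,a]^D\times\{0,t,-t\}$. If $\eps\ge a$, it
is covered by $C$ balls of radius $\eps$. If $\eps<a$, then by (\ref{Na}) and
$\kappa(1-d/D)=d$, the number of balls needed is at most
$$C\min\{a^{-\kappa},(a/\eps)^D\}\le Ca^{-\kappa(1-d/D)}(a/\eps)^d
=C\eps^{-d}.$$
Now let $\eps\le1$. If one interval of length $\eps$ covers $\mathcal C$, then
$\mathcal S$ lies within $\eps$ of a contracted copy of $\mathcal Z$, and
$\mathcal N(2\eps)\le C\eps^{-d}$. Otherwise
$\mathcal N(\eps)\le2(2D+N)\eps^{-d}/N\le C\eps^{-d}$. This provides $A_0$.

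\paragraph{Step 4: conditioning.} Write $\bX_i=s_i\bz_{J_i}$. Then
$\Gamma_m=\sum_j\pi_j\bz_j\otimes\bz_j$, with
$\pi_j=\frac1m\sum_{i\le m}s_i^2\ind_{\{J_i=j\}}$. For $j\le2D$, the mean of
$\pi_j$ is within $2m^{-1/2}$ of $1/(4D)$, and its variance is at most
$1/(4Dm)$. By Chebyshev's inequality, these weights are admissible with
probability at least $7/8$. By Markov's inequality, a given label $j>2D$ occurs
at most $4n/N$ times among $J_1,\hdots,J_n$ with probability at least $7/8$. So
the event
$$\mathcal G=\big\{(\pi_j)\mbox{ admissible},\ J>2D,\
\#\{i\le n:J_i=J\}\le4n/N\big\}$$
has probability at least $3/8$. It does not involve the points $\bz_j$.

Condition on all labels and scalars, within $\mathcal G$, and on the points
$\bz_j$ with $j>2D$ and $j\ne J$. What remains random, besides the responses,
is the fair bit $B=B_J$ and the independent vector
$$\omega=(\bz_1,\hdots,\bz_D,U_J).$$
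This vector is uniform on a cube $\Omega$ of side $2a$ in $\R^q$, where
$q=D(D+2)$. Let $\Omega'$ be the concentric cube of side $a$. Write
$O_B(\omega)$ for the observed triple $(\hat\Pi\bX,\hat\Pi,(\hat\Pi\bX_i)_i)$.

The target is $r_B=1/2+Bt^p/4$, and the law $Q_B$ of $(Y_1,\hdots,Y_n)$ does
not depend on $\omega$. Only the indices with $J_i=J$ contribute to the
Kullback-Leibler divergence of $Q_1$ from $Q_0$, each by at most $t^{2p}/4$.
The divergence is thus at most one, and Pinsker's inequality gives
\begin{equation}\label{overlap}
\sum_{y\in\{0,1\}^n}\min\big(Q_0(y),Q_1(y)\big)\ge\frac14.
\end{equation}

\paragraph{Step 5: an invisible change of height.} We construct a smooth
injection $\Phi:\Omega'\to\Omega$, with Jacobian at least $2^{-q}$, such that
\begin{equation}\label{invisible}
O_1(\Phi(\omega))=O_0(\omega).
\end{equation}
For $\omega\in\Omega$ and $B=0$, put $\vartheta=\vartheta(\Gamma_m)$,
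$\nu=(\vartheta,1)$ and $\Lambda(u,v)=u-v\vartheta$. In $\R^{D+1}$, both
$\hat\Pi$ and $\Lambda$ have kernel $\R\nu$. By (\ref{tilt}), the matrix with
columns $\pi_j\Lambda\bz_j$, $j\le D$, equals $I/(8D)+\mathcal O(m^{-1/2})$.
Hence the system
\begin{equation}\label{balance}
\sum_{j=1}^D\gamma_j\pi_j\Lambda\bz_j=-\pi_JU_J
\end{equation}
has a unique solution $(\gamma_1,\hdots,\gamma_D)$, of norm at most $Ca$. The
matrix $\Gamma_m$, the vector $\vartheta$ and this solution are smooth and
$C$-Lipschitz functions of $\omega$. Define
$$\Phi(\omega)=\omega+t\,(\gamma_1\nu,\hdots,\gamma_D\nu,\vartheta).$$
For $t_0$ small, $\Phi$ differs from the identity by a map with Lipschitz
constant at most $1/2$. It is therefore injective, with Jacobian at least
$2^{-q}$. Moreover $t\|\vartheta\|\le a/2$ by the choice of $a$, and
$t\|\gamma_j\nu\|\le Cta\le a/2$. Thus $\Phi(\Omega')\subset\Omega$.

Let $\omega\in\Omega'$. Put $\gamma_J=1$, and $\gamma_j=0$ for the other
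$j>D$. Since $(U_J+t\vartheta,t)=(U_J,0)+t\nu$, passing from $(\omega,B=0)$ to
$(\Phi(\omega),B=1)$ replaces each $\bz_j$ by $\bz_j+t\gamma_j\nu$. With
$\mathbf g=\sum_j\pi_j\gamma_j\bz_j$, the empirical covariance becomes
$$\Gamma_m'=\Gamma_m+t(\mathbf g\otimes\nu+\nu\otimes\mathbf g)
+t^2\Big(\sum_j\pi_j\gamma_j^2\Big)\nu\otimes\nu.$$
Equation (\ref{balance}) says that $\Lambda\mathbf g=0$, that is,
$\mathbf g\in\R\nu$. So $\nu$ is an eigenvector of $\Gamma_m'$. By
(\ref{tilt}), $\Gamma_m'\in\mathcal U$, and $\nu$ is not orthogonal to
$(\vartheta(\Gamma_m'),1)$. It must then belong to the smallest eigenvalue,
which is simple. Consequently $\hat\Pi$ is unchanged. Every point has moved
along the kernel of $\hat\Pi$, and (\ref{invisible}) follows.

\paragraph{Step 6: the Bayes risk.} Under the conditioning of Step 4, the risk
of $T$ is
$$\frac1{2|\Omega|}\sum_{B=0}^1\int_\Omega\sum_yQ_B(y)
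\big[T(O_B(\omega),y)-r_B\big]^2\,\mathrm d\omega.$$
Restrict the term $B=0$ to $\Omega'$ and the term $B=1$ to $\Phi(\Omega')$, and
change variables in the latter. By (\ref{invisible}) and (\ref{overlap}), the
risk is at least
\begin{align*}
&\frac{2^{-q}}{2|\Omega|}\int_{\Omega'}\sum_y\min\big(Q_0(y),Q_1(y)\big)
\sum_{B=0}^1\big[T(O_0(\omega),y)-r_B\big]^2\,\mathrm d\omega\\
&\qquad\ge\frac{4^{-q}}{16}(r_1-r_0)^2.
\end{align*}
Since $\Prob(\mathcal G)\ge3/8$ and
$(r_1-r_0)^2=t^{2p}/16\ge t_0^2\rho_{m,n}/16$, the Bayes risk is at least
$c\rho_{m,n}$. By Step 3, so is the maximal risk over the nonatomic members of
$\mathcal P$.\fin

\subsection{A technical lemma}

The following is Stone's condition \cite{Stone} for the PCA-kernel weights. The
proof adapts the exchangeability and covering argument of Devroye and Wagner
\cite{DW}.

\begin{lem}\label{L3}
Assume $\mathbf{P1}$, $\mathbf{K1}$, $m=n$ and $nh_n\to\infty$. Let
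$w_1,\hdots,w_n$ be the weights of $\hat r_n^D$ at $\bX$. For every measurable
$\phi:\mathcal F\to[0,1]$,
$$\E\sum_{i=1}^nw_i\phi(\bX_i)\le C\,\E\phi(\bX)+o(1).$$
\end{lem}

\noindent\textbf{Proof of Lemma \ref{L3}}\quad Write $h=h_n$ and $\bX_0=\bX$.
Let $\Pi'$ be the projector on the first $D$ eigenvectors of
$\frac1n\sum_{i=0}^n\bX_i\otimes\bX_i$. It is a symmetric function of
$\bX_0,\hdots,\bX_n$. With probability tending to one, $\Gamma_n$ has a gap of
at least $\delta/2$ after its $D$th eigenvalue. On this event, the proof of
Lemma \ref{L1} $(i)$ gives $\|\Pi'-\hat\Pi\|_\infty\le4/(n\delta)\le h/8$ for
large $n$.

Put $Z_i=\Pi'\bX_i$ and $M_i=\#\{0\le j\le n:\|Z_j-Z_i\|\le h/4\}\ge1$. On the
same event, $\|Z_i-Z_0\|$ and $\|\hat\Pi(\bX_i-\bX_0)\|$ differ by at most
$h/4$. Therefore $\hat S_n(\bX)\ge b(M_0-1)$ and, as $w_i\le1$,
$$w_i\le\frac2{bM_0}\ind_{\{\|Z_i-Z_0\|\le2h\}}.$$
Exchanging the indices $0$ and $i$, we obtain
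$$\E\sum_{i=1}^n\phi(\bX_i)\frac{\ind_{\{\|Z_i-Z_0\|\le2h\}}}{M_0}
=\E\left[\phi(\bX_0)\sum_{i=1}^n
\frac{\ind_{\{\|Z_i-Z_0\|\le2h\}}}{M_i}\right].$$
In the $D$-dimensional range of $\Pi'$, the ball of radius $2h$ around $Z_0$ is
covered by $C$ balls of radius $h/8$. The points of each such ball contribute
at most one to the last sum. The exceptional event contributes $o(1)$, since
$\sum_iw_i\phi(\bX_i)\le1$.\fin

\end{document}
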